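\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\lfm}{\texttt{LFM}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Proof of the Generation Guarantee for Local Flow Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local Flow Matching (LFM) builds a generative model from a sequence of invertible flows, each trained to imitate one step of the Ornstein--Uhlenbeck process. Xu, Cheng and Xie proved that an $L^2$ training error $\varepsilon$ in every block leads to a $\chi^2$ generation error $O(\varepsilon^{1/2})$ after $O(\log(1/\varepsilon))$ blocks. We give a short, self-contained proof of their theorem, with the same number of blocks and a constant that is no larger. The proof follows the geometric mean of the target and learned densities, and uses the fact that the $\chi^2$-divergence from the Gaussian is Lipschitz in $L^1$ under a Gaussian envelope. Two of the original hypotheses, a moment bound on density ratios and the non-degeneracy of the transport maps, are not needed. One more line improves the error to $O(\varepsilon)$, still with $O(\log(1/\varepsilon))$ blocks, and an example shows that this order is optimal.
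\end{abstract}

\section{Introduction}

Flow Matching (FM) \cite{lipman,albergo,liu} trains a generative model by least-squares regression on a velocity field. A basic task for the theory is to convert the regression error into a distance between the generated distribution and the data distribution. For deterministic flows and information divergences this requires some regularity, because a small velocity can produce a large change in density.

Xu, Cheng and Xie \cite{lfm} carried out such a conversion for their stepwise model, Local Flow Matching (\lfm{}). Their main result \cite[Theorem 4.3]{lfm} bounds the generation error in $\chi^2$-divergence. Most of its proof is spent on a single block, where a target density $\rho_t$ is compared with a learned density $\hat\rho_t$. The proof differentiates $\chi^2(\rho_t\|\hat\rho_t)$ in time and bounds the derivative using an assumption on $\rho_t^3/\hat\rho_t^2$. It then changes the reference measure to the Gaussian $q$, applies a triangle inequality, squares it, and controls the cross term by an a priori estimate. This suggests the following question.

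\medskip
Does a $\chi^2$ guarantee for the whole model require a $\chi^2$ comparison inside each block?
\medskip

It does not. The hypotheses of the theorem already place all densities below a fixed multiple $Kq$ of the Gaussian. For two such probability densities $f$ and $h$, factoring a difference of squares gives
\begin{equation}\label{eq:lip}
\chi^2(f\|q)-\chi^2(h\|q)=\int\Big(\frac{f+h}{q}-K\Big)(f-h)\le K\|f-h\|_1,
\end{equation}
because $\int(f-h)=0$ and $0\le (f+h)/q\le 2K$. It therefore suffices to show that $\rho_t$ and $\hat\rho_t$ overlap. We measure the overlap by the mass of $\sqrt{\rho_t\hat\rho_t}$. This function satisfies a continuity equation with a source term, and one application of Cauchy--Schwarz bounds the source by the training error. The ratio $\rho_t/\hat\rho_t$ never has to be estimated.

This paper makes three contributions.
\begin{itemize}
\item {\it A short proof}: Inequality \eqref{eq:lip} and one pointwise identity replace the block analysis of \cite{lfm}. We recover the full theorem, including its explicit constant and its threshold on the number of blocks (Theorem \ref{thm:main}). No lemma of \cite{lfm} is invoked. Beyond calculus and elementary probability, we use only that the Hermite polynomials form an orthogonal basis of $L^2(q)$.

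\item {\it Fewer hypotheses}: The condition on $\rho_t^3/\hat\rho_t^2$ and the non-degeneracy of the transport maps are removed. This partly answers the question, raised in the discussion section of \cite{lfm}, of weakening the regularity assumptions.

\item {\it The optimal rate}: As a by-product, the error $O(\varepsilon^{1/2})$ improves to $O(\varepsilon)$, which is the best possible order under these hypotheses (Proposition \ref{prop:sharp}).
\end{itemize}

\paragraph*{Notations}
We identify a distribution with its density. The density of $\mathcal N(0,I_d)$ is $q$, and $Z\sim q$ is independent of all other random variables. An unmarked $\int$ is over $\R^d$, and $\iint$ is over $\R^d\times[0,\gamma]$. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for Lebesgue norms and $T_\#$ for the pushforward by $T$. For $\mu\ll\nu$, $\chi^2(\mu\|\nu)=\int(d\mu/d\nu-1)^2d\nu$, so that $\chi^2(f\|q)=\int f^2/q-1$. The Hellinger distance is $H(f,h)=\|\sqrt f-\sqrt h\|_2$.

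\subsection{Related works}

\paragraph{Stepwise flow models}
The closest work is \cite{lfm}, which contains the only earlier proof of the theorem that we know. We keep its outer scheme: contract toward the Gaussian in each block, add up the errors, and return to the data by invertibility. That scheme goes back to Cheng, Lu, Tan and Xie \cite{cheng}. The use of Cauchy--Schwarz to separate the velocity error from the scores is also taken from \cite{lfm}. Moreover, \cite[Section 4.1]{lfm} sketches an $O(\varepsilon^{1/2})$ total variation bound for one block, through the Kullback--Leibler (KL) divergence and Pinsker's inequality, but does not use it in the proof. Inequality \eqref{eq:lip} shows that a bound of this strength is all that the theorem needs.

\paragraph{Divergences along two flows}
Differentiating a divergence along two evolutions is a standard technique. See Albergo, Boffi and Vanden-Eijnden \cite[Lemma 2.21]{interpolants} for KL, and Altschuler and Chewi \cite[Section 4.2]{shifted} for R\'enyi divergences. Yamano \cite{yamano} differentiates the overlap $\int\sqrt{\rho_t\hat\rho_t}$ under continuity equations. Our identity \eqref{eq:mean} is a pointwise form of this kind of calculation, and we claim no novelty for the identity itself.

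\paragraph{Error rates of deterministic flows}
Under smoothness assumptions on the velocity fields, total variation bounds for probability flow ODEs were proved in \cite{hhl}, and KL bounds of order $\varepsilon$ for a single FM model in \cite{su}. Huang, Li and Huang \cite{hlh} find the sharp KL exponents for fields with H\"older divergence, and use oscillating velocities to exhibit small displacements with large density error. Our optimality example relies on the same mechanism.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Flow Matching}
Let $\phi(t)$, $t\in[0,\gamma]$, be a random differentiable path whose two endpoints have prescribed laws and an arbitrary coupling. As in \cite[Assumption A.1]{lfm}, the path is required to satisfy $\int_0^\gamma\E\|\dot\phi(t)\|^2dt<\infty$. Let $\rho_t$ be the density of $\phi(t)$. The {\it target} velocity is $v(x,t)=\E[\dot\phi(t)\mid\phi(t)=x]$. Differentiating $\E\zeta(\phi(t))$ for test functions $\zeta$ gives $\partial_t\rho+\nabla\cdot(\rho v)=0$, and Jensen's inequality gives
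\begin{equation}\label{eq:energy}
\iint\|v\|^2\rho<\infty .
\end{equation}
Training produces a {\it learned} velocity $\hat v$. The ODE $\dot x=\hat v(x,t)$ is taken to be well-posed, so its flow maps are homeomorphisms of $\R^d$.

\paragraph{Ornstein--Uhlenbeck (OU) process}
For $X\sim f$, let $({\rm OU})_0^tf$ be the law of $e^{-t}X+\sqrt{1-e^{-2t}}\,Z$. If $\chi^2(f\|q)<\infty$, then
\begin{equation}\label{eq:ou}
\chi^2\big(({\rm OU})_0^tf\,\|\,q\big)\le e^{-2t}\chi^2(f\|q).
\end{equation}
We recall the classical argument \cite[Section 2.7.1]{bgl}. In the orthonormal Hermite basis $(h_\alpha)$ of $L^2(q)$, Parseval's identity reads $\chi^2(f\|q)=\sum_{\alpha\ne0}(\E h_\alpha(X))^2$. Substituting $e^{-t}x+\sqrt{1-e^{-2t}}Z$ for $x$ in the generating function $e^{\xi\cdot x-\|\xi\|^2/2}$ and averaging over $Z$ replaces $\xi$ by $e^{-t}\xi$. Thus the OU step multiplies $\E h_\alpha(X)$ by $e^{-t|\alpha|}$, and \eqref{eq:ou} follows.

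\section{Theoretical guarantee}\label{sec:theory}

This section describes the model and states the results. The proofs are in Section \ref{sec:proofs}.

\subsection{The forward and reverse processes}

Fix a step size $\gamma>0$, and let $p_0=p$ be the data density. Block $n$ of \lfm{} applies FM to the pair $p_{n-1}$ and $p_n^*:=({\rm OU})_0^\gamma p_{n-1}$. Let $T_n$ be the time-$\gamma$ map of the learned ODE, and set $p_n:=(T_n)_\#p_{n-1}$. With the index $n$ suppressed, the target and learned densities in this block satisfy
\begin{equation}\label{eq:ce}
\begin{aligned}
\partial_t\rho+\nabla\cdot(\rho v)&=0, &\rho_0&=p_{n-1}, &\rho_\gamma&=p_n^*,\\
\partial_t\hat\rho+\nabla\cdot(\hat\rho\hat v)&=0, &\hat\rho_0&=p_{n-1}, &\hat\rho_\gamma&=p_n.
\end{aligned}
\end{equation}
The forward process applies $T:=T_N\circ\cdots\circ T_1$ to data and produces $p_N=T_\#p$. The reverse process applies $T^{-1}$ to noise and produces the generated distribution $q_0:=(T^{-1})_\#q$.

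Like \cite{lfm}, we compute with \eqref{eq:ce} using classical derivatives. Appendix \ref{app:weak} checks that this loses no generality when the velocities are not smooth.

\subsection{Convergence of the forward process}\label{subsec:fwd}

\begin{assumption}\label{as:err}
There is $0<\varepsilon<1$ such that $\iint\|v-\hat v\|^2\rho\le\varepsilon^2$ in every block.
\end{assumption}

\begin{assumption}\label{as:reg}
There are $C_1,L>0$ such that, in every block and for all $t\in[0,\gamma]$ and $x\in\R^d$:
\begin{itemize}
\item[(A1)] $0<\rho_t(x),\,\hat\rho_t(x)\le C_1e^{-\|x\|^2/2}$;
\item[(A2)] $\rho_t$ and $\hat\rho_t$ are $C^1$, and $\|\nabla\log\rho_t(x)\|,\ \|\nabla\log\hat\rho_t(x)\|\le L(1+\|x\|)$.
\end{itemize}
\end{assumption}

All of these conditions are assumed in \cite{lfm}. That paper also requires $T_n$ and $T_n^{-1}$ to be non-degenerate, meaning that preimages of null sets are null, and it imposes
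\begin{equation}\label{eq:A3}
\int(1+\|x\|)^2\,\rho_t^3/\hat\rho_t^2\le C_2\quad\text{in every block and for all }t\in[0,\gamma]. \tag{A3}
\end{equation}
We assume neither. Our bounds involve the two constants
\[
K:=(2\pi)^{d/2}C_1,\qquad B:=\big(2L\sqrt{\gamma Kd}\big)^{1/2}.
\]
In this notation, the upper bound in (A1) reads $\rho_t,\hat\rho_t\le Kq$.

\begin{proposition}[Forward convergence]\label{prop:fwd}
Under Assumptions \ref{as:err}--\ref{as:reg}, for $n=1,\dots,N$,
\[
\chi^2(p_n\|q)\le e^{-2\gamma n}\chi^2(p\|q)+\frac{2KB}{1-e^{-2\gamma}}\,\varepsilon^{1/2}.
\]
\end{proposition}

\subsection{Generation guarantee of the reverse process}\label{subsec:rev}

\paragraph{The main theorem}
The constant in \cite[Theorem 4.3]{lfm} is $C=1+C_4/(1-e^{-2\gamma})$, where
\[
C_4=2K^{3/2}\sqrt{C_3}+KC_3,\qquad C_3=4L\sqrt{C_2\gamma}.
\]
The following statement therefore contains that theorem.

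\begin{theorem}[Generation guarantee]\label{thm:main}
Let Assumptions \ref{as:err}--\ref{as:reg} hold, and let
$N\ge\frac1{2\gamma}\big(\log\chi^2(p\|q)+\frac12\log(1/\varepsilon)\big)$. Then
\begin{equation}\label{eq:main}
\chi^2(p\|q_0)\le\Big(1+\frac{2KB}{1-e^{-2\gamma}}\Big)\varepsilon^{1/2}.
\end{equation}
If \eqref{eq:A3} also holds, then $2KB\le C_4$, and hence $\chi^2(p\|q_0)\le C\varepsilon^{1/2}$.
\end{theorem}

\paragraph{The optimal rate}
The same block estimate gives a better power of $\varepsilon$. This result is not used in the proof of Theorem \ref{thm:main}.

\begin{proposition}[Linear rate]\label{prop:sharp}
(i) Let Assumptions \ref{as:err}--\ref{as:reg} hold, and let
$N\ge\frac1{2\gamma}\big(\log\chi^2(p\|q)+\log(1/\varepsilon)\big)$. Then
\[
\chi^2(p\|q_0)\le\Big(1+\frac{2\sqrt K B}{1-e^{-\gamma}}\Big)^2\varepsilon .
\]
(ii) Given $d$ and $\gamma$, there are $C_1,C_2,L,c>0$ with the following property. For every $N\ge1$ and every sufficiently small $\varepsilon$, some data density and some $N$-block model with smooth velocities satisfy Assumptions \ref{as:err}--\ref{as:reg} and \eqref{eq:A3}, and have $\chi^2(p\|q_0)\ge c\,\varepsilon$.
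\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs in Section \ref{subsec:fwd}}

The learned velocity enters only through the following lemma, which we prove after the proposition.

\begin{lemma}[Overlap in one block]\label{lem:block}
Under Assumptions \ref{as:err}--\ref{as:reg}, $H(p_n,p_n^*)\le B\varepsilon^{1/2}$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:fwd}]
By Cauchy--Schwarz and the lemma,
\[
\|p_n-p_n^*\|_1\le\big\|\sqrt{p_n}+\sqrt{p_n^*}\big\|_2\,H(p_n,p_n^*)\le2B\varepsilon^{1/2}.
\]
Since $p_n,p_n^*\le Kq$, inequalities \eqref{eq:lip} and \eqref{eq:ou} give
\[
\chi^2(p_n\|q)\le\chi^2(p_n^*\|q)+2KB\varepsilon^{1/2}\le e^{-2\gamma}\chi^2(p_{n-1}\|q)+2KB\varepsilon^{1/2}.
\]
Iterating and summing the geometric series proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:block}]
Put $g=\sqrt{\rho\hat\rho}$, $s=\nabla\log\rho$ and $\hat s=\nabla\log\hat\rho$. By \eqref{eq:ce}, $\partial_t\log\rho=-\nabla\cdot v-v\cdot s$, and likewise for $\hat\rho$. Hence
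\[
\partial_tg=-\frac g2\big(\nabla\cdot(v+\hat v)+v\cdot s+\hat v\cdot\hat s\big),\qquad \nabla g=\frac g2(s+\hat s),
\]
which combine into
\begin{equation}\label{eq:mean}
\partial_tg+\nabla\cdot\Big(g\,\frac{v+\hat v}2\Big)=-\frac g4\,(v-\hat v)\cdot(s-\hat s).
\end{equation}
We have $\hat\rho\le Kq$, $\|s-\hat s\|\le2L(1+\|x\|)$ and $\E(1+\|Z\|)^2\le2+2d\le4d$. So Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\iint g\,\|v-\hat v\|\,\|s-\hat s\|
\le\Big(\iint\|v-\hat v\|^2\rho\Big)^{1/2}\Big(\iint\|s-\hat s\|^2\hat\rho\Big)^{1/2}
\le4L\sqrt{\gamma Kd}\;\varepsilon=2B^2\varepsilon .
\end{equation}
In the same way $\iint g\|v+\hat v\|\le(\gamma\iint\|v+\hat v\|^2\rho)^{1/2}$, which is finite by \eqref{eq:energy} and Assumption \ref{as:err}.

Now integrate \eqref{eq:mean} against $\zeta(x/R)$, where $\zeta\in C_c^\infty(\R^d)$ and $\zeta(0)=1$, and let $R\to\infty$. The divergence term contributes $O(1/R)$, and the other terms converge by dominated convergence. Since $g_0=p_{n-1}$ has mass one, \eqref{eq:cs} yields
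\[
H(p_n,p_n^*)^2=2\int(g_0-g_\gamma)=\frac12\iint g\,(v-\hat v)\cdot(s-\hat s)\le B^2\varepsilon. \qedhere
\]
\end{proof}

\subsection{Proofs in Section \ref{subsec:rev}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The homeomorphism $T$ sends $p$ to $p_N$ and $q_0$ to $q$. Therefore $dp/dq_0=(p_N/q)\circ T$, and
\begin{equation}\label{eq:inv}
\chi^2(p\|q_0)=\chi^2(p_N\|q).
\end{equation}
The condition on $N$ says that $e^{-2\gamma N}\chi^2(p\|q)\le\varepsilon^{1/2}$, so Proposition \ref{prop:fwd} gives \eqref{eq:main}.

To compare the constants, let $w(x)=(1+\|x\|)^2$. Then $\int q/w\le3/d$: this is clear for $d\le2$, and it follows from $\E\|Z\|^{-2}=1/(d-2)$ for $d\ge3$. At the start of the first block, \eqref{eq:A3} reads $\int wp\le C_2$. Since $p\le Kq$,
\[
1\le\Big(\int wp\Big)\Big(\int p/w\Big)\le 3KC_2/d.
\]
Thus $B^2\le2\sqrt3\,KL\sqrt{C_2\gamma}\le KC_3$, and $2KB\le2K^{3/2}\sqrt{C_3}\le C_4$.
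\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
(i) Since $(\sqrt{p_n}+\sqrt{p_n^*})^2\le4Kq$, Lemma \ref{lem:block} gives $\int(p_n-p_n^*)^2/q\le4KB^2\varepsilon$. By the triangle inequality in $L^2(q)$ and \eqref{eq:ou},
\[
\chi^2(p_n\|q)^{1/2}\le e^{-\gamma}\chi^2(p_{n-1}\|q)^{1/2}+2\sqrt KB\,\varepsilon^{1/2}.
\]
Iterate, use $e^{-\gamma N}\chi^2(p\|q)^{1/2}\le\varepsilon^{1/2}$, and apply \eqref{eq:inv}.

(ii) Take $p=q$ and the trigonometric path $\phi(t)=\cos(\frac{\pi t}{2\gamma})x_l+\sin(\frac{\pi t}{2\gamma})x_r$ with independent endpoints. In a block that starts from $q$, both endpoints are standard Gaussian. Then $\phi(t)\sim q$ is independent of the centered vector $\dot\phi(t)$, so $\rho_t=q$ and $v=0$. Set $\hat v=0$ in the first $N-1$ blocks. For the last block, fix a nonzero $\psi\in C_c^\infty(\R^d)$, and for small $a>0$ put
\[
j(x)=a^2\psi(x)\sin(x_1/a),\qquad
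\hat\rho_t=q+\frac t\gamma\,\partial_1j,\qquad
\hat v=-\frac{j}{\gamma\hat\rho_t}\,e_1,
\]
where $e_1$ is the first coordinate vector. The function $\partial_1j=a\psi\cos(x_1/a)+O(a^2)$ is supported in a fixed compact set, and its gradient is bounded uniformly in $a$. For small $a$ we thus have $q/2\le\hat\rho_t\le2q$, and (A1), (A2) and \eqref{eq:A3} hold with constants independent of $a$.

The field $\hat v$ is smooth and compactly supported, and $(\hat\rho,\hat v)$ solves \eqref{eq:ce}. Hence $\hat\rho_t$ is the density transported by $\hat v$. As $\hat v=O(a^2)$ uniformly, Assumption \ref{as:err} holds with $\varepsilon=c_0a^2$ for a fixed $c_0>0$. Finally, by \eqref{eq:inv} and the Riemann--Lebesgue lemma,
\[
\frac{\chi^2(p\|q_0)}{\varepsilon}=\frac1{c_0a^2}\int\frac{(\partial_1j)^2}{q}\longrightarrow\frac1{2c_0}\int\frac{\psi^2}q>0\qquad\text{as }a\to0. \qedhere
\]
\end{proof}

\section{Discussion}

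The calculation behind \eqref{eq:mean} also explains where \eqref{eq:A3} came from. Applied to $\rho^\alpha\hat\rho^{1-\alpha}$ with velocity $\alpha v+(1-\alpha)\hat v$, it produces the source term $\alpha(\alpha-1)\rho^\alpha\hat\rho^{1-\alpha}(v-\hat v)\cdot(s-\hat s)$. After Cauchy--Schwarz against the training error, the scores are integrated with weight $\rho^{2\alpha-1}\hat\rho^{2-2\alpha}$. The proof in \cite{lfm} corresponds to $\alpha=2$, where this weight is $\rho^3/\hat\rho^2$. At $\alpha=1/2$ it is the probability density $\hat\rho$.

Two limitations of the original theorem remain. Conditions (A1) and (A2) are imposed on the learned densities and are not derived from the training procedure, and the ODEs are assumed to be integrated exactly. In addition, Proposition \ref{prop:sharp} settles only the exponent of $\varepsilon$. We have not optimized the dependence on $K$, which can be exponentially large in $d$.

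\appendix

\section{Nonsmooth velocity fields}\label{app:weak}

Suppose that \eqref{eq:ce} holds only in the sense of distributions. The proof of Lemma \ref{lem:block} uses \eqref{eq:mean} only in the form
\begin{equation}\label{eq:weak}
\int\zeta\,(g_\gamma-g_0)=\frac12\iint g\,(v+\hat v)\cdot\nabla\zeta-\frac14\iint\zeta\,g\,(v-\hat v)\cdot(s-\hat s),\qquad\zeta\in C_c^\infty(\R^d),
\end{equation}
which contains no derivative of a velocity. We verify it by mollification.

The curves $\rho_t$ and $\hat\rho_t$ are weakly continuous, being the marginals of continuous paths. By (A1) and (A2) they are uniformly bounded and uniformly Lipschitz in $x$. They are therefore jointly continuous, and by positivity they are locally bounded away from zero. It follows from \eqref{eq:energy} and Assumption \ref{as:err} that $v,\hat v\in L^2_{\rm loc}(\R^d\times[0,\gamma])$.

Let $k_\sigma$ be a standard mollifier in $x$. Put $\rho^\sigma=k_\sigma*\rho$ and $v^\sigma=(k_\sigma*(\rho v))/\rho^\sigma$, and define $\hat\rho^\sigma$ and $\hat v^\sigma$ in the same way. These functions are smooth in $x$, the densities are absolutely continuous in $t$, and both pairs solve the continuity equation for almost every $t$. So they satisfy \eqref{eq:mean} almost everywhere, and hence \eqref{eq:weak}. As $\sigma\to0$, the densities converge locally uniformly, the scores converge pointwise and locally boundedly, and the velocities converge in $L^1_{\rm loc}$. Passing to the limit proves \eqref{eq:weak}.

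\end{document}
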